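# Optimal shapes in the inverse Robin boundary problem: existence without regularity bounds for one planar measurement, and a sharp criterion for several

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the existence of minimizers for the least-squares formulations of the problem of finding an interior Robin boundary from Cauchy data. In the plane, for a constant Robin coefficient $\alpha$ and one nonnegative input current, we minimize over all connected obstacles with connected exterior and boundary of finite length. Slits are allowed, and no bound is imposed on the curvature, the Lipschitz character or the perimeter. We prove that a minimizer exists if and only if some minimizing sequence stays away from the edge of the design region. If the exact data are regular and satisfy $0<g<\alpha f$, and the design region is large enough, both the Dirichlet and the Neumann tracking problems have minimizers for all nearby noisy data. The constant $\alpha$ in this inequality is optimal, and the conclusion fails for Dirichlet tracking with two independent inputs. Finally, in every dimension, we consider two or more inputs, two of them independent and one of these nonnegative. We show that a class of uniformly Lipschitz obstacles contains a minimizer for all targets if and only if it is compact for the convergence of sets and perimeters.

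## 1 Introduction

Let $D\subset\mathbb R^d$ be a bounded domain with connected $C^{1,1}$ boundary $\Sigma$. It contains an unknown obstacle with boundary $\Gamma$, and $\Omega$ is the region between $\Gamma$ and $\Sigma$. The potential satisfies
$$-\Delta u=0\ \text{ in }\Omega,\qquad u=f,\quad \partial_\nu u=g\ \text{ on }\Sigma,\qquad \partial_\nu u+\alpha u=0\ \text{ on }\Gamma, \tag{1}$$
where $\alpha>0$ is known.

**Problem 1.** Find $\Gamma$ from one or several Cauchy pairs $(f,g)$.

Let $u_N$ and $u_D$ solve (1) with only the Neumann and only the Dirichlet condition on $\Sigma$, respectively. We call such solutions *states*. In practice one minimizes
$$J_D=\frac12\int_\Sigma (u_N-f)^2\,ds\qquad\text{or}\qquad J_N=\frac12\int_\Sigma(\partial_\nu u_D-g)^2\,ds .$$
The prescribed datum is the *input* and the tracked one is the *target*. For exact data the minimum is zero, so existence is a question about noisy targets.

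Afraites and Rabago [AR24] prove existence for $J_N$ in a class of planar curves that is compact in $C^2$, and for $J_D$ among $C^{1,1}$ obstacles in dimensions two and three. Their second proof takes a limit inside the class, so we read it as assuming uniform bounds. The reason for such hypotheses is that oscillating boundaries increase the Robin coefficient in the limit [DD97]. Neither cost is then lower semicontinuous.

Other works deal with this effect in three ways.

- Bucur, Giacomini and Trebeschi [BGT16, BGT22] obtain continuity of the state when the perimeters converge.
- In [MNOR21, HRT21] the measure in the Robin term becomes an additional unknown.
- The free discontinuity method of [BG16] treats energies, which increase with the Robin coefficient. Tracking functionals have no such monotonicity.

Cone conditions and perimeter penalization for Dirichlet obstacles are studied in [CDD26].

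As for identifiability, one Cauchy pair need not determine a Robin boundary [CK07]. Two independent pairs, one with positive potential, determine both a smooth boundary and its coefficient [Bac09, PP09, Sin10]. In impedance scattering, non-uniqueness examples were recently built in [DLT26] by reading the Robin condition as an equation for the surface.

We keep the coefficient $\alpha$ and the length or surface measure, and prove the following.

1. In the plane, with constant $\alpha$ and one nonnegative input current, no regularity or perimeter bound is needed. Among connected obstacles of finite length, existence for $J_D$ can fail only if every minimizing sequence approaches the edge of the design region (Theorem 2.2.1).
2. Near regular exact data with $0<g<\alpha f$, this does not happen in a large design region, and both $J_D$ and $J_N$ have minimizers (Theorem 2.2.2).
3. In any dimension, for two or more inputs as in the abstract, we characterize the uniformly Lipschitz classes in which existence holds for all targets (Theorem 3.1.1). Sufficiency is essentially contained in [BGT16] and covers the results of [AR24]. Necessity is the new part.

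The first two results exploit non-uniqueness. The limit of a minimizing sequence absorbs too much current. We keep its potential and push the boundary outward until the excess disappears. The construction is a version of Perron's method. Attainment without semicontinuity is familiar from differential inclusions [DM99], and conformal coordinates have been used for inverse impedance problems in [HK06].

Section 2 treats a single measurement and Section 3 treats several. Section 4 lists what remains open.

## 2 Shape optimization with a single measurement

In this section $d=2$ and $\alpha$ is a positive constant. We write $d_\Sigma$ for the distance of a point or a set to $\Sigma$.

### 2.1 The state problem

An *obstacle* is a compact connected set $K\subset D$, with more than one point, such that $\Omega=D\setminus K$ is connected. Put $\mathbb S_b=\{w=x+iy:0<y<b\}$. For a unique $b=b(K)$ there is a conformal bijection
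$$\phi:\mathbb S_b/2\pi\mathbb Z\to\Omega$$
under which $y=b$ corresponds to $\Sigma$. The number $2\pi/b$ is the capacity of $K$ in $D$, and $b$ decreases strictly when $K$ grows. We write $U=u\circ\phi$ and $\Psi=\psi\circ\phi$. Unless limits are shown, integrals in $x$ are over one period. Values on $y=0$ are nontangential limits.

The length of $K$ and the admissible class are
$$L(K)=\liminf_{y\downarrow0}\int|\phi'(x+iy)|\,dx,\qquad \mathcal K_\delta=\{K:\ L(K)<\infty,\ d_\Sigma(K)>\delta\},\quad\delta\ge0 .$$
For a Jordan domain $L$ is the length of the boundary, and a slit is counted twice.

We use the classical theory of Hardy spaces and conformal maps [Dur70, Pom92]. The length is finite exactly when $\phi$ extends continuously to $y=0$ with bounded variation. In that case $\phi$ is absolutely continuous on $y=0$, and $\phi'(\cdot+iy)\to\phi'$ in $L^1$. Moreover $\log|\phi'|$ has integrable boundary values and is majorized by their Poisson integral.

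The states are defined by the coercive form
$$\int_\Omega\nabla u\cdot\nabla\psi+\alpha\int_{y=0}U\Psi\,|\phi'|\,dx$$
on the functions with $\Psi\in H^1(\mathbb S_b/2\pi\mathbb Z)$ and $\int_{y=0}\Psi^2|\phi'|\,dx<\infty$. Bounded functions are dense in this space, by truncation. For Lipschitz obstacles this is the usual weak formulation.

**Lemma 2.1.1.** Let $K\in\mathcal K_\delta$, $\delta>0$, and let $u$ be a state with Cauchy data $f,g\in L^2(\Sigma)$.

(i) We have $\sup|u|\le C(D,\delta)(\|f\|_{L^2}+\|g\|_{L^2})$, and $U_y(\cdot+iy)\to\alpha U|\phi'|$ in $L^1$ as $y\downarrow0$.

(ii) The obstacles $K^\varepsilon=D\setminus\phi(\{y>\varepsilon\})$ have analytic boundary, and $L(K^\varepsilon)\to L(K)$. The traces of their states with input $g$ converge to $f$ in $L^2(\Sigma)$.

(iii) If $\inf u>0$, then
$$\alpha L(K)=\int_\Sigma\frac gf\,ds+\int_\Omega|\nabla\log u|^2. \tag{2}$$

*Proof.* (i) The energy equals $\int_\Sigma fg$. The local estimate for the Neumann problem then bounds $u$ near $\Sigma$, and the weak maximum principle bounds it in $\Omega$. The harmonic function $U_y$ has the integrable distributional boundary value $\alpha U|\phi'|$, which gives the convergence.

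(ii) After a small stretching of $y$, all the problems are posed on one cylinder, with boundary weights $|\phi'(\cdot+i\varepsilon)|\to|\phi'|$ in $L^1$. The energies are uniformly coercive, satisfy the liminf inequality by Fatou's lemma, and converge on bounded functions. Hence the minimizers converge weakly in $H^1$.

(iii) Test with $1/u$. ∎

### 2.2 Existence of a shape solution

**Theorem 2.2.1.** Let $f,g\in L^2(\Sigma)$ with $g\ge0$ and $g\not\equiv0$, and let $\delta,\eta\ge0$. Then $J_D+\eta L$ has a minimizer in $\mathcal K_\delta$ if and only if some minimizing sequence satisfies $\liminf_n d_\Sigma(K_n)>\delta$.

**Theorem 2.2.2.** Let $K^*\in\mathcal K_0$ have a state $u^*$ that is $C^1$ up to $\Sigma$, with Cauchy data satisfying
$$0<g^*<\alpha f^*\quad\text{on }\Sigma. \tag{3}$$
There is $\delta_0>0$ with the following property. For each $\delta\in(0,\delta_0)$ there is $\varepsilon>0$ such that, for all $\eta\in[0,\varepsilon)$:

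(a) $J_D+\eta L$, with input $g^*$, has a minimizer in $\mathcal K_\delta$ for every target with $\|f-f^*\|_{L^2}<\varepsilon$;

(b) $J_N+\eta L$, with input $f^*$, has a minimizer in $\mathcal K_\delta$ for every target with $\|g-g^*\|_{L^2}<\varepsilon$.

Both theorems include the unregularized case $\eta=0$. They follow from a closedness property of the attainable data.

**Proposition 2.2.1.** Let $K_n\in\mathcal K_0$ with $d_\Sigma(K_n)\to\delta_\infty>0$. Suppose that $K_n$ has a state with Cauchy data $(f_n,g_n)$, where $g_n\ge0$, and that $f_n\rightharpoonup f$ and $g_n\rightharpoonup g\not\equiv0$ in $L^2(\Sigma)$. Then for every $\delta\in[0,\delta_\infty)$ there is $E\in\mathcal K_\delta$ that has a state with Cauchy data $(f,g)$ and satisfies
$$d_\Sigma(E)\le\delta_\infty,\qquad L(E)\le\liminf_n L(K_n).$$

The obstacle $E$ is in general not the limit of the $K_n$. Limits are described by the following notion.

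**Definition 2.2.1.** A *subsolution* is a pair $(K,u)$, with $K\in\mathcal K_0$ and $u\in H^1(\Omega)$ harmonic, such that $0<\inf u\le\sup u<\infty$, $g=\partial_\nu u\in L^2(\Sigma)$, and
$$U_y>0\ \text{ in }\mathbb S_b,\qquad U_y\ge\alpha U|\phi'|\ \text{ a.e. on }y=0. \tag{4}$$

**Proposition 2.2.2.** Let $(K,u)$ be a subsolution. Every neighborhood of $K$ contains an obstacle $E\supset K$ of finite length such that $u|_{D\setminus E}$ is a state of $E$.

The proofs are given in subsection 2.4, after four lemmas.

### 2.3 Properties of subsolutions

Let $(K,u)$ be a subsolution. Put $F=U_y+iU_x$, and define the real function $V$ by $(V+iU)'=F$. The function $F$ is holomorphic with positive real part.

The positive harmonic function $U_y$ is the Poisson integral of $g\,ds$ on $y=b$ and of a positive measure $\lambda$ on $y=0$, of mass $\int_\Sigma g$ per period. Since $U$ is bounded, $\lambda$ has no atoms. Thus $V$ is continuous on the closed strip, and $dV=\lambda$ on $y=0$. The boundary inequality in (4) means
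$$\lambda\ge\alpha U|\phi'|\,dx. \tag{5}$$
If equality holds in (5), then $u$ is a state. Indeed, Green's formula gives the weak equation for smooth $\Psi$, and it extends first to bounded and then to all test functions. The decreasing limit $U(x)=\lim_{y\downarrow0}U(x+iy)$ exists for every $x$ and is upper semicontinuous.

Each subsolution satisfies, for some $M\geq1$,
$$d_\Sigma(K)\ge 1/M,\qquad u\le M,\qquad\int_\Sigma g\,ds\ge1/M. \tag{H}$$
Below, $c$ and $C$ are positive constants depending only on $M,\alpha,D$. It is important that they do not depend on $\inf u$ or on $L(K)$.

The horizontal mean of $U_y$ is $\frac1{2\pi}\int_\Sigma g$, so $b\le C$. The capacity of $K$ is at most $C$, so $b\ge c$. Since the capacity is also at least $c$, we have $\operatorname{diam}K\ge c$. Harnack's inequality, the maximum principle and Cauchy's estimate give
$$U\ge cy\ \text{ in }\mathbb S_b,\qquad U_y\ge c\ \text{ and }\ |\phi'|\le C\ \text{ on }y=b/2. \tag{6}$$
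Apply Jensen's inequality to $U_y$ and the Poisson majorization to $\log|\phi'|$. With (4) and (6) this yields
$$\log\frac{U_y}{\alpha|\phi'|}\ge\mathcal P_0[\log U]-Cy\quad\text{in }\mathbb S_{b/2}, \tag{7}$$
where $\mathcal P_0$ is the Poisson integral in $\mathbb S_{b/2}$ of data on $y=0$, with zero data on $y=b/2$.

**Lemma 2.3.1 (enlargement).** Let $h:\mathbb R\to[0,b)$ be continuous, $2\pi$-periodic and not identically zero. Assume that, apart from finitely many points per period, $h$ is locally either zero or positive and analytic. Assume also that, on the graph of $h$ where $h>0$, oriented by increasing $x$,
$$dV\ge\alpha U\,|d\phi|. \tag{8}$$
Then $\tilde K=D\setminus\phi(\{y>h(x)\})$, with the restriction of $u$, is a subsolution, and $b(\tilde K)<b(K)$.

*Proof.* Let $\chi$ map $\mathbb S_{\tilde b}$ conformally onto $\{h(x)<y<b\}$ and commute with translation by $2\pi$. It extends to a homeomorphism of the closures, which is analytic across $y=0$ except at finitely many points per period.

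Away from those points, (5) and (8) give $d\tilde V\ge\alpha\tilde U|d\tilde\phi|$ on $y=0$, where the tilde denotes composition with $\chi$. Since $\tilde V$ and $\tilde\phi$ are continuous, the inequality holds on the whole line. Hence $\tilde\phi$ has bounded variation.

The function $\tilde V$ is nondecreasing on both boundary lines. The maximum principle, applied to $\tilde V(w+t)-\tilde V(w)$ for $t>0$, gives $\tilde U_y=\tilde V_x\ge0$. The mean of $\tilde U_y$ is positive, so $\tilde U_y>0$. ∎

We call $w$ a *slow point* if $|F|\le\alpha U|\phi'|$ at $w$, that is, if $|\nabla u|\le\alpha u$ at $\phi(w)$. Level curves of $U$ are analytic graphs, and $dV=|F||dw|$ along them. Therefore **a level curve without slow points satisfies (8)**.

**Lemma 2.3.2 (compactness).** Let $(K_n,u_n)$ be subsolutions satisfying (H) with a common $M$, with $u_n\ge\ell>0$ and $g_n\rightharpoonup g$ in $L^2(\Sigma)$. Let $K_n\subset Q$, where $Q\subset D$ is compact and $D\setminus Q$ is connected. Then there are a subsequence and a subsolution $(K,u)$ with flux $g$ such that:

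- $K\subset Q$, $K$ contains the Hausdorff limit of the $K_n$, and $b(K_n)\to b(K)$;
- $u_n\to u$ locally uniformly in $D\setminus K$ and weakly in $H^1$ near $\Sigma$.

*Proof.* Let $K_n\to K_\infty$ in the Hausdorff metric. Let $\Omega$ be the component of $D\setminus K_\infty$ adjacent to $\Sigma$, and put $K=D\setminus\Omega$. This is an obstacle contained in $Q$.

The $K_n$ are continua of diameter at least $c$. By Beurling's estimate, the harmonic measures of $\Sigma$ in $D\setminus K_n$ converge to that in $\Omega$. So $b_n\to b$ and, after horizontal translations, $\phi_n\to\phi$ locally uniformly (Carathéodory's kernel theorem).

By (5), $\alpha\ell L(K_n)\le\int_\Sigma g_n$. The function $y\mapsto\int|\phi_n'(x+iy)|\,dx$ is convex, so it is bounded independently of $n$. Hence $L(K)<\infty$.

Since $U_n\partial_yU_n>0$, Green's formula gives $\int|\nabla u_n|^2\le M\int_\Sigma g_n$. Thus a subsequence converges as stated, and $U_n\to U$ in $L^2$ on $y=0$. The limit has $U_y\ge0$ with positive mean, so $U_y>0$. Since $\ell\le U_n\le M$, inequality (7) passes to the limit. Letting $y\downarrow0$ in it gives (4). ∎

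The main estimate shows that slow points are controlled by points far from the boundary.

**Lemma 2.3.3 (slow points).** Assume (H), and let $w_0=x_0+iy_0$ be a slow point with $y_0\le b/8$. There is $t\in[y_0,b/8]$ such that
$$t\,|F(x_0+iy)|\le2U(w_0)\quad(y_0\le y\le t),\qquad \operatorname{dist}\big(\phi(x_0+it),\partial\Omega\big)\ge c. \tag{9}$$

*Proof.* Take $x_0=0$ and put $U_0=U(w_0)$. Since $U$ is positive and harmonic, $y_0|F(w_0)|\le2U_0$. Let $t$ be the largest number in $[y_0,b/8]$ for which the first inequality in (9) holds. We must prove the second.

By Koebe's theorems, $\operatorname{dist}(\phi(w),\partial\Omega)\ge cy|\phi'(w)|$ for $y\le b/2$. Also, $|\phi'|$ has comparable values at points of $\mathbb S_{b/2}$ at bounded hyperbolic distance in $\mathbb S_b$. The same is true of $|F|$, by the Schwarz–Pick lemma. If $t=b/8$, the image of the line $y=t$ surrounds $K$ and has length at least $c$, and we are done. We may therefore assume that
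$$t\max_{y_0\le y\le t}|F(iy)|=2U_0. \tag{10}$$

*Step 1: a global lower bound.* Put
$$s=\log\frac{|F|}{\alpha U|\phi'|},\qquad\vartheta=\arg F\in(-\pi/2,\pi/2).$$
By (4), almost everywhere on $y=0$,
$$s\ge-\log\cos\vartheta\ge\vartheta^2/2. \tag{11}$$
The function $s+\log U$ is harmonic, so $\Delta s=|F|^2/U^2=\alpha^2e^{2s}|\phi'|^2$. Consequently $\min(s,0)-\alpha^2|\phi|^2/4$ is superharmonic. It is bounded in $\mathbb S_{b/2}$, by (7) and $\inf u>0$. The minimum principle, with (6) and (11), gives
$$s\ge-C_0\quad\text{in }\mathbb S_{b/2},$$
where $C_0$ depends only on $M,\alpha,D$.

*Step 2: the oscillation of $U$.* Let $y_0\le\rho\le t$, $0<\tau\le\rho$ and $|x|\le2\rho$. Harnack's inequality and the Poisson representation of $U_y$ above the height $\tau$ give
$$U_y(x+i\tau)\le C\frac\rho\tau|F(i\rho)|,\qquad\int_{-2\rho}^{2\rho}U_y(x+i\tau)\,dx\le C\rho|F(i\rho)| .$$
So the norm of $U_y(\cdot+i\tau)$ in $L^2(-2\rho,2\rho)$ is at most $C\rho\tau^{-1/2}|F(i\rho)|$. Integrating over $\tau\in(0,\rho)$ and using (10), we obtain
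$$\|U(\cdot+i\rho)-U(\cdot)\|_{L^2(-2\rho,2\rho)}\le C\rho^{3/2}U_0/t .$$
Also $|U(x+i\rho)-U_0|\le C\rho U_0/t$ for $|x|\le2\rho$. With $r=U/U_0$, it follows that
$$\int_{-2\rho}^{2\rho}(r(x)-1)^2\,dx\le C\rho^3/t^2. \tag{12}$$

Let $H=\{|w|<2t,\ y>0\}$ and $I=(-2t,2t)$, and let $\mathcal P$ be the Poisson integral of the upper half-plane. Monotonicity in $y$ and Harnack's inequality give $r\le C$ in $H$. Set
$$N=\mathcal P\big[(r-1)^2\,1_I+C'\,1_{\mathbb R\setminus I}\big].$$
On the semicircle bounding $H$ we have $N\ge C'/2$. Choose $C'$ so large that $N\ge\max\{1,(r-1)^2\}$ there. Since $(r-1)^2$ is bounded and subharmonic, $N\ge(r-1)^2$ in $H$.

Split $I$ dyadically. Where $|x|$ is comparable to $\rho$, the Poisson kernel at $w_0$ is at most $Cy_0/\rho^2$. Summing (12) over the scales gives
$$N(w_0)\le Cy_0/t .$$

*Step 3: a superharmonic comparison function.* The function
$$k=s+\log r-(r-1)+C_1N,\qquad C_1=4C_0+9,$$
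is harmonic in $H$. Let $W=\{w\in H:|r-1|<1/2\}$. When $|r-1|\le1/2$ we have $\log r-(r-1)\ge-(r-1)^2$. Therefore
$$k\ge s+(C_1-1)N\quad\text{in }W .$$
On $\partial W\cap\{y>0\}$ we have $N\ge1/4$, and hence $k\ge2$.

Define $\Theta=\min(k,1)$ in $W$ and $\Theta=1$ in the rest of the upper half-plane. Then $\Theta$ is bounded and superharmonic, and $\Theta\ge\min(s,1)$ in $\mathbb S_{b/2}$. By (11) and $\vartheta^2<3$, its lower vertical limits are at least $\vartheta^2/3$ almost everywhere. Moreover $r(w_0)=1$ and $s(w_0)\le0$. We conclude that
$$\Theta\ge\tfrac13\mathcal P[\vartheta^2]\ge0,\qquad\Theta(w_0)\le C_1N(w_0)\le Cy_0/t. \tag{13}$$

*Step 4: the size of $F$.* The function $y\mapsto\mathcal P[\vartheta^2](iy)/y$ is nonincreasing. So (13) gives $\mathcal P[\vartheta^2](iy)\le Cy/t$ for $y\ge y_0$. By the maximum principle and the Cauchy–Schwarz inequality,
$$|\vartheta|\le\mathcal P[\vartheta^2]^{1/2}+\frac{\pi y}{2b}\quad\text{in }\mathbb S_b .$$
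Thus $|\vartheta|\le C\sqrt{y/t}$ in the disc $|w-iy|<y/2$, for $y_0\le y\le t$. The interior gradient estimate yields
$$|F'/F|(iy)=|\nabla\vartheta(iy)|\le C(yt)^{-1/2}.$$
The integral of the right side over $[y_0,t]$ is bounded. By (10),
$$|F(iy)|\ge cU_0/t\qquad(y_0\le y\le t). \tag{14}$$

*Step 5: the size of $\phi'$.* Let $\tau=c_1t$, with a small constant $c_1$. If $\tau\le y_0$, put $w_1=w_0$.

If $\tau>y_0$, suppose that $\Theta=1$ on the disc $|w-i\tau|\le\tau/2$. Comparison with the Green function with pole $i\tau$ then gives $\Theta(w_0)\ge cy_0/\tau$. For small $c_1$ this contradicts (13). So the disc contains a point $w_1$ with $\Theta(w_1)<1$.

In both cases $s(w_1)<1$, $r(w_1)<3/2$, and $w_1$ is at bounded hyperbolic distance from $it$. By (14),
$$\alpha|\phi'(w_1)|\ge\frac{|F(w_1)|}{e\,U(w_1)}\ge\frac ct .$$
Koebe's theorems give the second inequality in (9). ∎

**Lemma 2.3.4.** Assume (H).

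(i) There is an integer $n_0=n_0(M,\alpha,D)$ such that each interval $[10^{-n_0}\ell_0,\ell_0]$, $\ell_0>0$, contains a value that $U$ takes at no slow point with $y\le b/8$.

(ii) Let $\mathcal B\subset\mathbb R$ be the closed set of limits of slow points. The singular part of $\lambda$ vanishes on $\mathcal B$.

*Proof.* (i) By (9), $U(w_0)\le U(x_0+it)\le3U(w_0)$. Cover $D$ by $n_0$ sets of diameter at most $c/2$, with $c$ as in (9). By Harnack's inequality, the values of $u$ at distance at least $c$ from $\partial\Omega$ lie in $n_0$ intervals $[a_j,3a_j]$. So the values at the slow points in question lie in $\bigcup_j[a_j/3,3a_j]$. This set has logarithmic length at most $n_0\log9$.

(ii) The distance from $\phi(w)$ to $\partial\Omega$ tends to zero uniformly as $y\downarrow0$. Hence the numbers $t$ in (9) are bounded below by some $t_0>0$. Passing to the limit in (9), we get $|F(x+iy)|\le2M/t_0$ for $x\in\mathcal B$ and $0<y<t_0$. On the other hand, $U_y(x+iy)\to+\infty$ at almost every $x$ with respect to the singular part of $\lambda$. ∎

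### 2.4 Proofs of the existence results

*Proof of Proposition 2.2.2.*

*Step 1: a container.* Choose $\varepsilon$ so that $K^{2\varepsilon}$ lies in the given neighborhood. The gradient of $u$ does not vanish in $\Omega$. So each point of $\partial K^\varepsilon$ is the center of a small open rhombus whose sides are nearly parallel to $\nabla u$, and on whose sides the normal derivative satisfies
$$|\partial_nu|<\alpha u. \tag{15}$$
Take finitely many of these rhombi that cover $\partial K^\varepsilon$ and have closures in $K^{2\varepsilon}\setminus K$. Let $\Pi$ be the union of $K^\varepsilon$ and their closures, with all holes filled. Then $K\subset\operatorname{int}\Pi$, $\Pi\subset K^{2\varepsilon}$, and $D\setminus\Pi$ is connected. The boundary $\partial\Pi$ lies in finitely many segments in $\Omega$ on which (15) holds.

Consider all obstacles $E$ with $K\subset E\subset\Pi$ for which $(E,u)$ is a subsolution. By Lemma 2.3.2, one of them minimizes $b(E)$. From now on $\phi,U,V,\lambda,\mathcal B$ refer to this $E$. By minimality, Lemma 2.3.1 cannot be applied inside $\Pi$. We show that equality holds in (5).

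*Step 2: the contact set.* Let $\mathcal C=\{x:\phi(x)\in\partial\Pi\}$. Near a point of $\mathcal C$ we have $V=v\circ\phi$, where $v$ is a local harmonic conjugate of $u$, up to sign, and is smooth across $\partial\Pi$. So $\lambda$ is absolutely continuous there, with density $\nabla v(\phi)\cdot\phi'$. At almost every $x$ for which $\phi(x)$ lies on a given segment, $\phi'(x)$ is parallel to that segment. By (15), the density is at most $\alpha U|\phi'|$ almost everywhere on $\mathcal C$. Thus (5) is an equality on $\mathcal C$.

*Step 3: no absolutely continuous excess.* Suppose that $U_y>\alpha U|\phi'|$ on a set of positive measure in a compact interval disjoint from $\mathcal C$. By nontangential convergence, almost every point $x$ of this set admits rational numbers $\sigma,\tau_0>0$ such that
$$\operatorname{Re}\big((1\pm i\sigma)F\big)>\alpha U|\phi'|\sqrt{1+\sigma^2}$$
on the two segments $x+\tau(1+i\sigma)$ and $x+\tau(-1+i\sigma)$, $0<\tau<\tau_0$.

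One pair $(\sigma,\tau_0)$ serves for infinitely many points, and so for two arbitrarily close points $x_1<x_2$. Let $h$ be the periodic tent function with slopes $\pm\sigma$ over $[x_1,x_2]$. Since $dV=\operatorname{Re}(F\,dw)$, it satisfies (8). If the points are close enough, the enlarged obstacle lies in $\Pi$. This contradicts minimality.

*Step 4: no singular part.* By Step 2 and Lemma 2.3.4(ii), it suffices to work near a point outside $\mathcal B\cup\mathcal C$. Choose an open interval $I$ around it, shorter than a period, and $\varepsilon'>0$. We may assume that $I\times(0,\varepsilon']$ has no slow points and is mapped into $\operatorname{int}\Pi$.

Suppose that there are $x_1<x_2<x_3$ in $I$ with $U(x_2)<\min\{U(x_1),U(x_3)\}$. Since $U_y>0$, we can choose $\ell$ with
$$\inf_{[x_1,x_3]}U<\ell<\min\Big\{U(x_1),\,U(x_3),\,\min_{x\in[x_1,x_3]}U(x+i\varepsilon')\Big\}.$$
The set $\{x\in(x_1,x_3):U(x)<\ell\}$ is open and nonempty. Let $(a,a')$ be one of its components. Over it, the level set $U=\ell$ is an analytic graph with $0<h<\varepsilon'$.

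Since $U(a)\ge\ell$, we have $U(a+iy)>\ell$ for every $y>0$. Hence $h\to0$ at $a$, and likewise at $a'$. Extend $h$ by zero and periodically. Its graph has no slow points, so Lemma 2.3.1 contradicts minimality.

Thus no such triple exists. It follows that on $I$ the bounded function $U(x)$ is first nondecreasing and then nonincreasing, and so has bounded variation. Then both $U_x(\cdot+iy)$ and $U_y(\cdot+iy)$ are bounded in $L^1_{\rm loc}(I)$ as $y\downarrow0$. So $F$ belongs to the Hardy–Smirnov class $E^1$ of almost every small rectangle with base in $I$. By the theorem of F. and M. Riesz, $\lambda$ is absolutely continuous on $I$.

Equality therefore holds in (5), and $u$ is a state of $E$. ∎

*Proof of Proposition 2.2.1.* Pass to a subsequence along which $L(K_n)$ tends to its lower limit, possibly $+\infty$. By Lemma 2.1.1(ii) we may assume that each $\partial K_n$ is analytic, keeping $g_n$ and the limits of $f_n$, $L(K_n)$ and $d_\Sigma(K_n)$.

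By the maximum principle and Hopf's lemma, the state $u_n$ is positive on $\partial K_n$. Hence $\partial_yU_n>0$, and $(K_n,u_n)$ is a subsolution. By Lemma 2.1.1(i), (H) holds for large $n$ with a common $M$. We now create a common lower bound for $u_n$.

Fix $\delta<\delta_1<\delta_2<\delta_\infty$. For large $n$, the function $y\circ\phi_n^{-1}/b_n$ dominates the harmonic measure of $\Sigma$ in $\{z\in D:d_\Sigma(z)<\delta_2\}$. By (6), there is $\ell_0>0$, independent of $n$, such that $u_n>\ell_0$ on $\{d_\Sigma\le\delta_1\}$ and $U_n>\ell_0$ for $y\ge b_n/8$.

Lemma 2.3.4(i) gives a level $\ell_n\in[10^{-n_0}\ell_0,\ell_0]$ without slow points. Put
$$\tilde K_n=K_n\cup\{u_n\le\ell_n\}.$$
Since $U_n$ is analytic across $y=0$, either $\tilde K_n=K_n$ or Lemma 2.3.1 applies. So $(\tilde K_n,u_n)$ is a subsolution, with $u_n\ge10^{-n_0}\ell_0$ and $\tilde K_n\subset Q=\{z\in D:d_\Sigma(z)\ge\delta_1\}$.

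Lemma 2.3.2 yields a subsolution $(K,u)$ with Cauchy data $(f,g)$ and $\delta_1\le d_\Sigma(K)\le\delta_\infty$. Proposition 2.2.2 then yields $E\in\mathcal K_\delta$, $E\supset K$, with state $u$.

Finally, $f_n\to f$ strongly in $L^2(\Sigma)$, and the $f_n$ have a common positive lower bound. By (2) and Fatou's lemma,
$$\alpha L(E)\le\int_\Sigma\frac gf+\int_{D\setminus K}|\nabla\log u|^2\le\liminf_n\Big(\int_\Sigma\frac{g_n}{f_n}+\int_{D\setminus K_n}|\nabla\log u_n|^2\Big)=\alpha\lim_n L(K_n).\qquad∎$$

*Proof of Theorem 2.2.1.* A minimizer gives a constant minimizing sequence with the stated property. Conversely, take a minimizing sequence with that property. The traces of its states are bounded in $L^2(\Sigma)$. Along a subsequence they converge weakly, and $d_\Sigma(K_n)\to\delta_\infty>\delta$. The obstacle given by Proposition 2.2.1 is a minimizer, by weak lower semicontinuity of the norm. ∎

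*Proof of Theorem 2.2.2.* By (3), we can choose $\delta_0<d_\Sigma(K^*)$ so that $d_\Sigma$ is $C^1$ in the collar $\{0<d_\Sigma<\delta_0\}$, and there
$$|\nabla u^*\cdot\nabla d_\Sigma|<\alpha u^*. \tag{16}$$

*Step 1: every $E\in\mathcal K_0$ with Cauchy data $(f^*,g^*)$ has $d_\Sigma(E)\ge\delta_0$.* Suppose not, and let $z_0\in E$ be a point nearest to $\Sigma$. By unique continuation, the state of $E$ equals $u^*$ where $d_\Sigma<d_\Sigma(z_0)$.

Let $\phi$ be the conformal map of $E$. The preimage of a shortest segment from $\Sigma$ to $z_0$ accumulates at a real point $x_0$ with $\phi(x_0)=z_0$. By analyticity, $U=u^*\circ\phi$ in a half-disc around $x_0$. So Lemma 2.1.1(i) gives
$$\nabla v^*(\phi)\cdot\phi'=\alpha u^*(\phi)|\phi'|\quad\text{a.e. near }x_0,$$
where $v^*$ is a local conjugate of $u^*$, up to sign. Integrating, we find that as $x_1<x_2$ tend to $x_0$,
$$\nabla v^*(z_0)\cdot\big(\phi(x_2)-\phi(x_1)\big)\ge\big(\alpha u^*(z_0)-o(1)\big)\int_{x_1}^{x_2}|\phi'|\,dx>0 .$$

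The continuous function $x\mapsto d_\Sigma(\phi(x))$ has a minimum at $x_0$. We can therefore choose such $x_1,x_2$ with $d_\Sigma(\phi(x_1))=d_\Sigma(\phi(x_2))$. The directions of these chords accumulate at a unit vector $e\perp\nabla d_\Sigma(z_0)$. Hence, at $z_0$,
$$|\nabla u^*\cdot\nabla d_\Sigma|=|\nabla v^*\cdot e|\ge\alpha u^*,$$
contrary to (16).

*Step 2: nearly exact data.* Fix $\delta\in(0,\delta_0)$ and one of the two inputs. We claim that there is $\varepsilon_1>0$ with the following property. Every $K\in\mathcal K_\delta$ whose Cauchy data are within $\varepsilon_1$ of $(f^*,g^*)$ in $L^2$ has positive flux and satisfies $d_\Sigma(K)\ge(\delta+\delta_0)/2$.

Otherwise, take counterexamples $K_n$ whose data converge to $(f^*,g^*)$. In case (a) their flux is $g^*$. In case (b), the functions $u_n-u^*$ are harmonic in a fixed collar, uniformly bounded, and zero on $\Sigma$. They are therefore bounded in $C^{1,1/2}$ near $\Sigma$, and the fluxes converge uniformly to $g^*$. In both cases the flux is positive for large $n$, so $d_\Sigma(K_n)<(\delta+\delta_0)/2$. Proposition 2.2.1 then produces an obstacle that contradicts Step 1.

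*Step 3: conclusion.* Since $K^*\in\mathcal K_\delta$, the infimum is at most $\varepsilon^2/2+\varepsilon L(K^*)$. For small $\varepsilon$, Step 2 applies to the tail of any minimizing sequence. Proposition 2.2.1 gives a minimizer, as in the preceding proof. ∎

**Remark 2.1 (the constant in (3) is optimal).** Let $D$ be the unit disc and $u^*=\kappa+\log|z|$, with $0<\kappa<1/\alpha$. Then $g^*=1>\alpha f^*$, and $g^*/f^*$ can be arbitrarily close to $\alpha$. Fix $0<\delta<1-e^{-\kappa}$. On the closed annulus $1-\delta\le|z|\le1$,
$$u^*>0,\qquad\partial_{|z|}u^*>\alpha u^*. \tag{17}$$
These inequalities persist on a slightly larger annulus, so a disc of radius less than $1-\delta$ is a subsolution. By Proposition 2.2.2, $(f^*,g^*)$ are exact data of an obstacle in $\mathcal K_\delta$. Now put
$$u=u^*+t\sum_{k\ge1}k^{-3}(1-\delta)^k\operatorname{Re}(z^k+z^{-k}).$$
For small $t>0$, all partial sums satisfy (17) and have flux $1$. By the same argument, each is a state of an obstacle in $\mathcal K_\delta$. Thus $\inf_{\mathcal K_\delta}J_D=0$ for the target $u|_\Sigma$. The infimum is not attained, because $u$ has no harmonic continuation across $z=1-\delta$.

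## 3 Shape optimization with multiple measurements

### 3.1 A necessary and sufficient condition for existence

Let $d\ge2$, and let $\alpha$ be continuous and positive on $\overline D$. Fix $\varepsilon,\delta>0$. Let $\mathcal L$ be the class of nonempty open sets $\omega\subset D$ with the $\varepsilon$-cone property [HP18, Def. 2.4.1] such that $d_\Sigma(\omega)\ge\delta$ and $\Omega=D\setminus\overline\omega$ is connected.

A nonempty class $\mathcal O\subset\mathcal L$ is *perimeter-compact* if every sequence in $\mathcal O$ has a subsequence with
$$|\omega_n\triangle\omega|\to0,\qquad\operatorname{Per}(\omega_n)\to\operatorname{Per}(\omega)\qquad\text{for some }\omega\in\mathcal O .$$
Closed classes whose normals share a modulus of continuity have this property.

Fix $m$ inputs, in $L^2(\Sigma)$ for $J_D$ and in $H^{3/2}(\Sigma)$ for $J_N$. Let $J$ be the sum of the $m$ corresponding functionals.

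**Theorem 3.1.1.** If $\mathcal O$ is perimeter-compact, then $J$ has a minimizer in $\mathcal O$ for all targets in $L^2(\Sigma)^m$.

Conversely, suppose that $m\ge2$, that the first two inputs are linearly independent, and that the first is nonnegative. If $J$ has a minimizer in $\mathcal O$ for all targets in $L^2(\Sigma)^m$, then $\mathcal O$ is perimeter-compact.

The proof uses two lemmas. The first is known in substance [BGT16, HRT21]. We write $\sigma_n,\sigma$ for the surface measures on $\partial\omega_n,\partial\omega$.

**Lemma 3.1.1.** Every sequence in $\mathcal L$ has a subsequence converging in measure to some $\omega\in\mathcal L$, with $\sigma_n\rightharpoonup\theta\sigma$ and $1\le\theta\in L^\infty(\partial\omega)$. Along it, the Cauchy data of the states converge in $L^2(\Sigma)$ to those of $\omega$ with the coefficient $\alpha\theta$.

*Proof.* By [HP18, Thm. 2.4.10], a subsequence converges in measure, and in the Hausdorff sense together with the boundaries, to a set $\omega$ with the cone property. The set $\overline\Omega$ is a Hausdorff limit of connected sets, so the Lipschitz set $\Omega$ is connected.

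The bound $\sigma_n(B_\rho)\le C\rho^{d-1}$ shows that a weak limit of $\sigma_n$ has the form $\theta\sigma$ with $\theta$ bounded. Local lower semicontinuity of the perimeter gives $\theta\ge1$.

We have uniform extension operators [Che75] and the uniform trace inequality $\|v\|_{L^2(\sigma_n)}^2\le C\|v\|_{L^2(D)}\|v\|_{H^1(D)}$. Approximating the limits by smooth functions, we deduce that
$$\int\alpha v_nv_n'\,d\sigma_n\to\int\alpha\theta vv'\,d\sigma\quad\text{whenever }v_n\rightharpoonup v,\ v_n'\rightharpoonup v'\text{ in }H^1(D).$$
The forms are uniformly coercive, since otherwise a normalized sequence would converge in $\Omega$ to a nonzero constant with zero trace. So the extended states converge weakly, and their limit solves the problem with coefficient $\alpha\theta$. Traces on $\Sigma$ converge by compactness. For Dirichlet inputs, the fluxes converge by boundary regularity for the difference of the states, which vanishes on $\Sigma$. ∎

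The second lemma extends the two-measurement uniqueness argument to nonsmooth boundaries. The idea of using the quotient of two states comes from [Bac09, PP09, Sin10].

**Lemma 3.1.2.** Let each of $\Omega,\Omega'$ be either the connected exterior in $D$ of a Lipschitz obstacle with a bounded positive Robin coefficient, or the exterior of some $K\in\mathcal K_0$ as in Section 2. Suppose that they share two Cauchy pairs in $L^2(\Sigma)$, whose inputs are independent, the first being nonnegative. Let $G$ be the component of $\Omega\cap\Omega'$ adjacent to $\Sigma$. Then
$$|\Omega\setminus G|=|\Omega'\setminus G|=0 .$$

*Proof.* Let $u_1>0$ and $u_2$ be the states in $\Omega$. By unique continuation they agree in $G$ with the states in $\Omega'$. Put
$$X=u_1\nabla u_2-u_2\nabla u_1,\qquad\psi=\arctan(u_2/u_1).$$
Then $\operatorname{div}X=0$, and $X\cdot\nabla\psi=|X|^2/(u_1^2+u_2^2)$ is integrable. It is positive almost everywhere, because $X$ is analytic and not identically zero.

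We first construct Lipschitz cutoffs $0\le\chi_t\le1$ that vanish near the obstacle, equal $1$ outside a neighborhood shrinking to it, and satisfy
$$\int_\Omega|X\cdot\nabla\chi_t|\to0\qquad(t\downarrow0). \tag{18}$$
Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

For $K\in\mathcal K_0$, take $\chi_t\circ\phi=\beta(y/t)$. By Lemma 2.1.1(i), $U_1\partial_yU_2-U_2\partial_yU_1\to0$ in $L^1(dx)$ as $y\downarrow0$. This gives (18).

For a Lipschitz obstacle we use the $L^2$ theory of the Neumann problem [JK81, Mit97]. A harmonic $H^1$ function with normal derivative in $L^2$ has, together with its gradient, a nontangential maximal function in $L^2$. It has nontangential limits almost everywhere, and these realize the normal derivative. Thus $X$ has an integrable nontangential maximal function, and $X\cdot\nu=0$ almost everywhere on $\Gamma$.

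In a chart where $\Omega=\{z_d>h(z')\}$, use $\beta((z_d-h(z'))/t)$. Its contribution to (18) is at most
$$\frac Ct\int_t^{2t}\!\!\int\big|X(z',h(z')+\tau)\cdot(-\nabla h(z'),1)\big|\,dz'\,d\tau,$$
which tends to zero by dominated convergence. Glue these functions by a partition of unity. The terms containing derivatives of the partition are bounded and supported in a shrinking layer, so (18) follows.

Let $\chi'_t$ be the corresponding cutoffs for $\Omega'$. Let $\zeta$ be smooth, zero near $\Sigma$, and equal to $1$ outside a collar contained in $G$. Test $\operatorname{div}X=0$ with $\zeta\chi_t\psi$ in $\Omega$, and with $\zeta\chi_t\chi'_t\psi$ in $G$. The latter function has compact support in $G$. By (18) for both domains, letting $t\downarrow0$ gives
$$\int_\Omega\zeta\,X\cdot\nabla\psi=-\int_G\psi\,X\cdot\nabla\zeta=\int_G\zeta\,X\cdot\nabla\psi .$$
Hence $|\Omega\setminus G|=0$. The argument for $\Omega'$ is the same. ∎

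*Proof of Theorem 3.1.1.* Suppose that $\mathcal O$ is perimeter-compact, and apply Lemma 3.1.1 to a minimizing sequence. Convergence of the perimeters forces $\theta=1$, so the limit is a minimizer.

Conversely, take any sequence in $\mathcal O$, and let $(\omega,\theta)$ be given by Lemma 3.1.1. Choose as targets the data of $\omega$ with the coefficient $\alpha\theta$. Then $\inf_{\mathcal O}J=0$. By hypothesis, some $\omega'\in\mathcal O$ produces these data with the coefficient $\alpha$.

By Lemma 3.1.2, the Lipschitz sets $\omega$ and $\omega'$ agree almost everywhere, and so coincide. Subtracting the two Robin conditions gives $(\theta-1)u_1=0$ on $\partial\omega$.

It remains to see that $u_1>0$ almost everywhere on $\partial\omega$. Testing the equation with $\zeta^2/(u_1+t)$, with $\zeta$ as above, bounds $\int\zeta^2|\nabla\log(u_1+t)|^2$ independently of $t>0$. Hence $\log u_1\in H^1$ near $\partial\omega$, and its trace is finite almost everywhere. Thus $\theta=1$. We have shown that $\omega\in\mathcal O$ and $\operatorname{Per}(\omega_n)\to\operatorname{Per}(\omega)$. ∎

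### 3.2 Loss of existence with a second measurement

We return to the setting of Section 2 and show that Theorem 2.2.2 is specific to a single measurement.

**Proposition 3.2.1.** Let $g_1\ge0$ and $g_2$ be linearly independent inputs in $L^2(\Sigma)$, and let $K^*\in\mathcal K_\delta$. Arbitrarily close to the exact data of $K^*$ there are targets for which the sum of the two functionals $J_D$ has no minimizer in $\mathcal K_\delta$.

*Proof.* By Lemma 2.1.1(ii) we may assume that $\partial K^*$ is analytic. Take as targets the data of $K^*$ with the coefficient $\alpha\theta$, where $\theta>1$ is a constant close to $1$.

Perturb $\partial K^*$ inward by finer and finer sawteeth of slope $\sqrt{\theta^2-1}$, as in the oscillation examples of [DD97]. These obstacles are uniformly Lipschitz, and their length measures converge to $\theta\sigma$. By Lemma 3.1.1 the infimum is zero.

Suppose that $E\in\mathcal K_\delta$ attains it. Lemma 3.1.2 gives $E\supset K^*$ and $|E\setminus K^*|=0$, and the states coincide outside $E$. Test the equations of both obstacles with $0\le\psi\in C_c^\infty(D\setminus K^*)$ and subtract. In the coordinates of $E$ this gives
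$$\int_{y=0}U_1\Psi\,|\phi'|\,dx=0 .$$
Since $u_1>0$ in $D\setminus K^*$ and $\phi'\ne0$ almost everywhere, $\partial E$ does not meet $D\setminus K^*$. So $E=K^*$. The two Robin conditions now give $(\theta-1)u_1=0$ on $\partial K^*$, which contradicts Hopf's lemma. ∎

## 4 Conclusion

For one planar measurement with nonnegative current and constant $\alpha$, the extra absorption created by oscillating boundaries is reproduced exactly by a nearby obstacle with the original coefficient. The least-squares problems then need no regularity bound, provided that minimizing sequences stay inside the design region. With two suitable measurements the extra absorption is detected. In uniformly Lipschitz classes, existence for all targets is then equivalent to perimeter-compactness.

The minimizers of Section 2 are only shown to have finite length, and slits are not excluded. We do not know whether Theorem 2.2.1 extends to sign-changing currents, to disconnected obstacles, or to three dimensions.

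## References

[AR24] L. Afraites and J. F. T. Rabago. Boundary shape reconstruction with Robin condition: existence result, stability analysis, and inversion via multiple measurements. arXiv:2404.05202, 2024.

[Bac09] V. Bacchelli. Uniqueness for the determination of unknown boundary and impedance with the homogeneous Robin condition. *Inverse Problems* 25:015004, 2009.

[BG16] D. Bucur and A. Giacomini. Shape optimization problems with Robin conditions on the free boundary. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 33, 2016.

[BGT16] D. Bucur, A. Giacomini and P. Trebeschi. The Robin–Laplacian problem on varying domains. *Calc. Var. Partial Differential Equations* 55:133, 2016.

[BGT22] D. Bucur, A. Giacomini and P. Trebeschi. Stability results for the Robin–Laplacian on nonsmooth domains. *SIAM J. Math. Anal.* 54, 2022.

[CDD26] F. Caubet, M. Dambrine and J. Dardé. On the penalization by the perimeter in shape optimization applied to Dirichlet inverse obstacle problem. *ESAIM Control Optim. Calc. Var.* 32:7, 2026.

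[Che75] D. Chenais. On the existence of a solution in a domain identification problem. *J. Math. Anal. Appl.* 52:189–219, 1975.

[CK07] F. Cakoni and R. Kress. Integral equations for inverse problems in corrosion detection from partial Cauchy data. *Inverse Probl. Imaging* 1:229–245, 2007.

[DD97] E. N. Dancer and D. Daners. Domain perturbation for elliptic equations subject to Robin boundary conditions. *J. Differential Equations* 138:86–132, 1997.

[DLT26] H. Diao, H. Liu and L. Tao. Geometric rigidity and flexibility in inverse obstacle scattering from a single far-field pattern. arXiv:2612.39303, 2026.

[DM99] B. Dacorogna and P. Marcellini. *Implicit Partial Differential Equations*. Birkhäuser, 1999.

[Dur70] P. L. Duren. *Theory of $H^p$ Spaces*. Academic Press, 1970.

[HK06] H. Haddar and R. Kress. Conformal mapping and an inverse impedance boundary value problem. *J. Inverse Ill-Posed Probl.* 14, 2006.

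[HP18] A. Henrot and M. Pierre. *Shape Variation and Optimization*. European Mathematical Society, 2018.

[HRT21] M. Hinz, A. Rozanova-Pierrat and A. Teplyaev. Boundary value problems on non-Lipschitz uniform domains: stability, compactness and the existence of optimal shapes. arXiv:2111.01280, 2021.

[JK81] D. Jerison and C. Kenig. The Neumann problem on Lipschitz domains. *Bull. Amer. Math. Soc.* 4:203–207, 1981.

[Mit97] D. Mitrea. The method of layer potentials for non-smooth domains with arbitrary topology. *Integral Equations Operator Theory* 29, 1997.

[MNOR21] F. Magoulès, T. P. K. Nguyen, P. Omnes and A. Rozanova-Pierrat. Optimal absorption of acoustic waves by a boundary. *SIAM J. Control Optim.* 59, 2021.

[Pom92] Ch. Pommerenke. *Boundary Behaviour of Conformal Maps*. Springer, 1992.

[PP09] C. D. Pagani and D. Pierotti. Identifiability problems of defects with the Robin condition. *Inverse Problems* 25:055007, 2009.

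[Sin10] E. Sincich. Stability for the determination of unknown boundary and impedance with a Robin boundary condition. *SIAM J. Math. Anal.* 42:2922–2943, 2010.
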